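# Queueing Bandits With Finitely Many Service Modes: Logarithmic Regret & Bounded Queues Against Clairvoyant Fair Schedules

Claude

*Autonomous unpublished manuscript*

***Abstract*—Schedulers that learn their service rewards usually buy low regret with queues that grow with the time horizon $T$. We show that this is unnecessary in single-hop systems with finitely many service modes and known service amounts. Rewards are linear in an unknown parameter, and only their noisy total is observed. Arrivals and mode availability are adversarial, and no spare capacity is assumed. The benchmark is the best schedule in hindsight whose workload fairness, a norm of the queue lengths, never exceeds a level $B$. Whenever such a schedule exists, our algorithm keeps all queues $O(B+1)$, with a constant independent of $T$ and of the rewards. For fixed $B$, its regret is $\tilde O(\sqrt T)$ uniformly over rewards and $O(\log T)$ for each fixed reward parameter, without any nondegeneracy condition. For $m\ge2$ parallel servers, an even number $K$ of equally weighted queues, a fairness regularizer of at least $1/K$ and large $B$, we find the order of the fairness loss. A factor $20mK^2$ suffices, while a factor $(m-1)K^2/512$ forces linear regret even when the rewards are known.**

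***Index Terms*—Adversarial queueing, fairness, linear bandits, reward–backlog trade-off.**

## I. Introduction

A job in a wireless network or an edge computing system can often be served in several ways, with different rewards. Waiting for a better way earns more, but it lengthens some queues at the expense of others. The standard compromise is to act greedily on the reward minus a quadratic penalty on queue lengths. The drift-plus-penalty rule [2] does this, and so does the utility greedy benchmark in the QLBF model (queueing linear bandits with fairness) of Wang, Xie and Lui [1].

The toy example in Table I shows what this compromise can cost. There is one queue, initially empty, and one unit can be served per slot. Drift-plus-penalty with an integer parameter $V\ge 1$ serves when the queue length is at least $V$ times the cost of service.

TABLE I
A One-Queue Toy Example

| Slot | Arrival | Cost of serving one unit | Service threshold |
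|---|---|---|---|
| odd | $1/2$ | $1-1/(8V)$ | $V-1/8$ |
| even | $1/2$ | $1-3/(8V)$ | $V-3/8$ |

The queue first reaches $V$ just before an odd slot. It then alternates between $V$ and $V-1/2$, so every unit is served in an expensive slot. Serving in slots $4,6,8,\dots$ instead keeps the queue at most $3/2$ and saves $T/(8V)-O(V)$ over $T$ slots. To guarantee regret of order $\sqrt T$ for all costs, the rule therefore needs queues of order $\sqrt T$. Its parameter has to be tuned to small differences between rewards, which a learner does not know.

Wang, Xie and Lui measure regret against a one-step greedy action, and leave open how to balance reward against fairness and how to reach their Pareto frontier. With their single server, the total mean reward equals the value of all work received minus the value of the final backlog. Any policy with bounded queues is thus within a constant of the best reward. The two objectives conflict once a job can be served in more than one way, so we study QLBF with several servers and finitely many service modes.

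We compare with the frontier in hindsight. The benchmark knows the rewards and the whole future, and earns as much as possible while keeping fairness at a level $B$. Provided such a schedule exists, our algorithm, QLBF-Ledger, has the following guarantees.

- **Bounded queues.** All queues are $O(B+1)$ in every slot. The bound is deterministic and does not depend on $T$, the rewards or the observations (Theorem 1).
- **Small regret.** With $m$ servers, $d$ unknown parameters and fixed $B$, the regret is $\tilde O(d\sqrt{mT})$. For every fixed parameter it is $O(\log T)$, uniformly over arrivals and availability (Theorem 2).
- **A fairness loss of optimal order.** For parallel servers, under the conditions stated in the abstract, the algorithm exceeds $B$ by a factor $O(mK^2)$. Every algorithm with sublinear regret needs a factor $\Omega(mK^2)$, even on time average (Corollary 3 and Theorem 4).

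In the parallel-server system, the order of the fairness loss is therefore set by ignorance of the future. Ignorance of the rewards does not increase it.

Section II reviews related work, Section III gives the model, and Section IV presents the algorithm. Section V states the guarantees, Section VI applies them, Section VII contains the proofs, and Section VIII concludes.

## II. Related Works

Many learning schedulers combine confidence bounds with Lyapunov drift. Examples include task assignment with uncertain payoffs [3], sleeping bandits with fairness constraints [4], constrained linear bandits [5] and routing with unknown costs [6]. They assume stochastic inputs, and their regret bounds of order $\sqrt T$ come with bounds on real or virtual queues that grow polynomially in $T$. Logarithmic regret is known for fixed quotas on arms that are always available [7], and for replenishable stochastic resources under gap conditions [8]. With known rewards and stochastic inputs, polyhedral structure permits polylogarithmic backlog [9]. None of these results covers adversarial arrivals and availability.

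For adversarial inputs and known rewards, Neely [10] approaches the performance of a finite-lookahead policy as $V$ grows. The closest work is that of Liang and Modiano [11], who extend the tracking algorithm of Andrews and Zhang [12]. They obtain bounded regret and queues when the benchmark's service covers its arrivals in every window of a fixed length. When only its peak backlog is bounded, as here, their bounds grow polynomially in $T$. We remove that polynomial growth for finite single-hop systems while also learning the rewards. Sharifnassab, Tsitsiklis and Golestani [13] prove a related horizon-free bound on the sensitivity of Max-Weight to arrival fluctuations, with a fixed action set and no rewards.

Several of our tools have precedents. Lemma 1 is a form of the classical sensitivity theorem for linear programs [14]. Vera and Banerjee [15] use such sensitivity to read hindsight-optimal decisions from the large coordinates of a solution. Keeping accounts of actions owed to an offline schedule comes from [12], and invariant convex sets with prescribed normals appear in [16]. We use the confidence sets and rare updates of [17], and explore among unbeaten actions as in dueling bandits [18]. Replacing an objective by an equivalent one, as in our logarithmic bound, follows an idea of Frank and Tardos [19]. The new ingredient is a linear program whose feasible region controls the queues and whose objective controls the regret. Learning changes only the objective.

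## III. Model and Problem Formulation

### A. Queueing Model

There are $K$ queues and $m$ servers. Server $j$ has a finite set $\mathcal O_j$ of *service modes*, and these sets are disjoint. Running mode $i$ for one slot removes a known vector $\sigma_i\in\{0,1,2,\dots\}^K$ from the queues.

At the start of slot $t$, the scheduler sees a nonempty *menu* $\mathcal O_{j,t}\subseteq\mathcal O_j$ for each server. At the end it sees the arrivals $\Lambda_t\in\mathbb R_+^K$. The menus, the arrivals and the initial queue vector $L_0\ge0$ form the *input*. An adversary may choose menus and arrivals in response to the past.

### B. Action and Feedback

An *allocation* $A$ divides each server's slot among the modes of its menu. Thus $A_i\ge0$, $A_i=0$ outside the menus, and $\sum_{i\in\mathcal O_{j,t}}A_i=1$ for every $j$. Its service vector is $\sigma(A)=\sum_iA_i\sigma_i$. The allocation $A_t$ is *feasible* if $\sigma(A_t)\le L_{t-1}$, and then

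$$L_t=L_{t-1}-\sigma(A_t)+\Lambda_t .$$

Mode $i$ has a known feature $\phi_i\in\mathbb R^d$ with $\|\phi_i\|_2\le1$, and mean reward $r_i=\phi_i^\top\mu^*$. The unknown parameter $\mu^*$ lies in the known set

$$\Theta=\{\mu:\ \|\mu\|_2\le\bar\mu,\ \ 0\le\phi_i^\top\mu\le1\ \text{for all } i\},\qquad\bar\mu>0 .$$

Define $\phi(A)$ and $r(A)$ by linearity. As in [1], the scheduler observes only the total $R_t=r(A_t)+\eta_t$. Given the past, the menus and $A_t$, the noise $\eta_t$ is centered and $g$-subgaussian.

The scheduler may also *cancel* the service of selected queues in a slot. We pessimistically count such a slot as giving no reward and no feedback.

Our main example is the **parallel-server system**. Each server can idle, with zero reward, or serve one unit from a queue to which it is currently connected. Server $j$ earns $\mu^*_{jk}\in[0,1]$ per unit from queue $k$, so $d=mK$. Cancellation here simply means idling. With one server and full connectivity, this is the allocation model of [1] with unit capacity.

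### C. Fairness

We use the fairness penalty of [1], which is the square of a Euclidean norm:

$$\|L\|^2\triangleq\operatorname{Var}(w\circ L)+\xi\|w\circ L\|_2^2 .$$

Here $\operatorname{Var}$ is the variance of the $K$ coordinates, $w$ is a vector of positive weights, $\circ$ is the entrywise product, and $\xi>0$. We keep $w$ fixed. Weights that vary within a fixed positive interval give uniformly equivalent norms, so they change only the constants in our upper bounds.

### D. Online Learning Problem

A *$B$-fair schedule* is a sequence of feasible allocations $A_1^*,\dots,A_T^*$ whose queues start at $L_0^*=L_0$ and satisfy $\|L_t^*\|\le B$ for $0\le t\le T$. It may depend on $\mu^*$ and on the entire realized input. For $B>0$ and an input that admits such a schedule, the regret is

$$\operatorname{Reg}_T\triangleq\max_{B\text{-fair }A^*}\sum_{t=1}^Tr(A_t^*)-\sum_{t\le T:\ \text{no cancellation}}r(A_t).$$

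The first term, as a function of $B$, is the Pareto frontier in hindsight. We seek small regret together with $\|L_t\|=O(B+1)$.

## IV. Algorithm Design

### A. The Main Idea of QLBF-Ledger

A *trade* is an ordered pair $e=(i,i')$ of distinct modes of one server. It has service difference $v_e=\sigma_i-\sigma_{i'}$ and reward difference $\rho_e=r_i-r_{i'}$. Let $\mathcal E$ be the set of trades, let $N=|\mathcal E|$, and let $G$ be the matrix with columns $v_e$.

We use four constants, none of which depends on the rewards.

- $\kappa>0$ satisfies $\|c\|_\infty\le\kappa\|Gc\|$ whenever the columns in the support of $c$ are linearly independent. It exists because there are finitely many supports.
- $D$ is an upper bound on $\|\sigma(A)-\sigma(A')\|$ over all pairs of allocations.
- $\sigma_{\max}$ is the largest service that one queue can receive in a slot.
- $\Gamma=\max_k\sum_e\max\{v_{e,k},0\}$.

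Set

$$M\triangleq3\kappa(B+D),\qquad\mathcal Z\triangleq\{Gu:u\in[0,M]^{\mathcal E}\}.$$

Every $z\in\mathcal Z$ satisfies $\|z\|_\infty\le M\Gamma$.

The algorithm tracks the *nominal backlog* $X_t=L_0+\sum_{s\le t}(\Lambda_s-\sigma(A_s))$, which ignores cancellations and may be negative. For a $B$-fair schedule, define

$$z_t\triangleq X_t-L_t^*=\sum_{s\le t}\big(\sigma(A_s^*)-\sigma(A_s)\big).\tag{1}$$

This is the net effect of all trades between the schedule's choices and ours. We cannot observe $z_t$, but $X_t$ is within distance $B$ of it.

Given estimates $\ell_e$ of $\rho_e$, the algorithm explains a discrepancy $z\in\mathcal Z$ by the most valuable bounded combination of trades:

$$\Psi_\ell(z)\triangleq\max\{\ell^\top u:\ Gu=z,\ u\in[0,M]^{\mathcal E}\}.\tag{2}$$

We call an optimal solution a *ledger* for $(\ell,z)$. Ledgers are stable, with a constant that does not depend on the objective.

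*Lemma 1:* Let $u$ be a ledger for $(\ell,z)$ and let $z'\in\mathcal Z$. Then some ledger $u'$ for $(\ell,z')$ satisfies $\|u-u'\|_\infty\le\kappa\|z-z'\|$.

In slot $t$, let $\hat z_t$ be the point of $\mathcal Z$ nearest to $X_{t-1}$ in the fairness norm. The algorithm computes a ledger $u$ for $(\ell,\hat z_t)$. We say that $i$ *beats* $i'$ if $u_{(i,i')}>M/2$. The *survivors* $\mathcal S_{j,t}$ are the modes of $\mathcal O_{j,t}$ that no mode of $\mathcal O_{j,t}$ beats. Each server runs one survivor.

Our estimates will have a nonpositive sum along every directed cycle of modes. Subtracting a cycle from the support of $u$ preserves $Gu$ and does not lower $\ell^\top u$. We can therefore choose $u$ with acyclic support, and we always do. In particular, survivors exist.

### B. Deriving the Reward Estimates

Let $W_t=\bar\mu^{-2}I+\sum_s\phi(A_s)\phi(A_s)^\top$ and $\hat\mu_t=W_t^{-1}\sum_sR_s\phi(A_s)$, where the sums run over slots $s\le t$ without cancellation. Write $\|x\|_W=\sqrt{x^\top Wx}$ and set

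$$H\triangleq d\log_2\!\big(1+Tm^2\bar\mu^2/d\big),\qquad\beta\triangleq1+g\sqrt{2\ln(1/\delta)+H}.$$

The arithmetic–geometric mean inequality gives $\det W_T\le2^H\det W_0$. By [17, Theorem 2], with probability at least $1-\delta$, every $t\le T$ satisfies

$$\|\hat\mu_t-\mu^*\|_{W_t}\le1+g\sqrt{2\ln(1/\delta)+\ln(\det W_t/\det W_0)}\le\beta.\tag{3}$$

Estimates are frozen during *epochs*. When an epoch starts in slot $t$, set $\bar W=W_{t-1}$ and $\mathcal C=\{\mu\in\Theta:\|\mu-\hat\mu_{t-1}\|_{\bar W}\le\beta\}$. If this set is empty, use $\mathcal C=\Theta$. Then put

$$\ell_{(i,i')}\triangleq\min_{\mu\in\mathcal C}(\phi_i-\phi_{i'})^\top\mu .\tag{4}$$

These numbers lie in $[-1,1]$. Comparing them with any one $\mu\in\mathcal C$ shows that their cycle sums are nonpositive.

It remains to choose among the survivors. For each $j$, take $i_j,i_j'\in\mathcal S_{j,t}$, possibly equal, that maximize $\theta_j=\|\phi_{i_j}-\phi_{i_j'}\|_{\bar W^{-1}}$. Start from the vector $\sum_j(\phi_{i_j}+\phi_{i_j'})/2$. For $j=1,\dots,m$, add $\pm(\phi_{i_j}-\phi_{i_j'})/2$ with the sign that gives the larger $\bar W^{-1}$-norm, and select the corresponding mode. By the parallelogram law, the resulting allocation satisfies

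$$\|\phi(A_t)\|_{\bar W^{-1}}^2\ge\frac14\sum_j\theta_j^2 .\tag{5}$$

**Algorithm 1:** QLBF-Ledger, with inputs $B$, $T$ and $\delta$.

For $t=1,\dots,T$:

1. If $t=1$ or $\det W_{t-1}>2\det\bar W$, start an epoch and compute $\ell$ by (4).
2. Compute $\hat z_t$ and a ledger for $(\ell,\hat z_t)$ with acyclic support.
3. Observe the menus, find the survivors, and choose $A_t$ as above.
4. Cancel the service of each queue $k$ with $\sigma_k(A_t)>L_{k,t-1}$.
5. Observe the feedback and the arrivals, and update $L_t$, $X_t$, $W_t$ and $\hat\mu_t$.

Step 2 solves one convex quadratic program and one linear program, each with $N$ variables. Joint allocations are never enumerated.

## V. Regret Analysis

### A. Fairness Guarantee

In this subsection and the next, $A^*$ is any $B$-fair schedule and $z_t$ is given by (1).

*Lemma 2:* Whatever the reward observations are, $z_t\in\mathcal Z$ for all $t\le T$.

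*Theorem 1:* Suppose that the input admits a $B$-fair schedule. Whatever the reward observations are, QLBF-Ledger cancels service in at most $K\lceil M\Gamma\rceil$ slots, and

$$\|L_t-L_t^*\|_\infty\le2M\Gamma+\sigma_{\max}\qquad\text{for all }t\le T .$$

In particular, $\|L_t\|=O(B+1)$, with a constant that depends only on the service vectors and the norm.

The queue guarantee can be protected against a choice of $B$ that is too small.

*Proposition 1:* Add the following test before Step 2. While $X_{t-1}$ is farther than $B$ from $\mathcal Z$, replace $B$ by $2B+D$, which doubles $M$. Let $B_0$ be the initial level, and suppose that the input admits a $B^*$-fair schedule. If $B_0\ge B^*$, no doubling occurs. In all cases, the conclusions of Theorem 1 hold for that schedule, with $B$ replaced by $\max\{B_0,B^*\}$ and $M$ by $10\kappa(\max\{B_0,B^*\}+D)$.

### B. Regret Upper Bound

The value of (2), evaluated at the unobserved point $z_t$, serves as a potential for the instantaneous regret.

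*Lemma 3:* Suppose that the ledger used in slot $t$ is a ledger for $(\ell',\hat z_t)$, where $\ell'\le\rho$. Then

$$r(A_t^*)-r(A_t)\le\Psi_{\ell'}(z_t)-\Psi_{\ell'}(z_{t-1})+\operatorname{err}_t(\ell'),$$

where

$$\operatorname{err}_t(\ell')\triangleq\sum_{j=1}^m\ \max_{i\ne i'\in\mathcal S_{j,t}}\big(\rho_{(i,i')}-\ell'_{(i,i')}\big)$$

and an empty maximum is zero.

The usual drift inequality contains a further constant in every slot, which produces the $T/V$ loss. Lemma 3 has no such term.

*Theorem 2:* With probability at least $1-\delta$, if the input admits a $B$-fair schedule, then QLBF-Ledger satisfies both

$$\operatorname{Reg}_T\le4\beta\sqrt{2mTH}+2mH+(H+1)MN+3mK\lceil M\Gamma\rceil\tag{6}$$

and

$$\operatorname{Reg}_T\le c^*\big(\beta^2+(H+1)(M+1)\big).\tag{7}$$

The finite constant $c^*$ depends only on the modes and on $\mu^*$.

With $\delta=1/T$, bound (6) is $\tilde O(d\sqrt{mT})+O((B+1)\log T)$, and bound (7) is $O((B+1)\log T)$. The latter allows tied rewards and critical load. Its constant is not explicit and may be very large.

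When all service vectors and arrivals vanish, the model is an ordinary linear bandit. Hence the order $\log T$ cannot be improved in general [20]. For $m=1$, the rate $d\sqrt T$ is also optimal up to logarithms [21, Chapter 24].

*Corollary 3:* Consider the parallel-server system with unit weights and $\xi\ge1/K$. Put $\nu=\sqrt{1+\xi K}$ and let $B\ge m\nu\sqrt{2/K}$. Then one may take $\kappa=\sqrt{K/\xi}$ and $D=m\nu\sqrt{2/K}$. With these choices, on every input that admits a $B$-fair schedule,

$$\|L_t\|\le20\,mK^2B\qquad\text{for all }t\le T .$$

### C. Regret Lower Bound

*Theorem 4:* Consider the parallel-server system with unit weights, $\xi\ge1/K$, even $K$ and $m\ge2$. Let $B\ge12\nu$ and $1\le C\le(m-1)K^2/512$. There are rewards and a positive integer $\tau\le2KB$ with the following property. For every multiple $T$ of $\tau$, there is a random input, independent of the algorithm, that always admits a $B$-fair schedule and on which every online algorithm satisfies

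$$\frac1T\sum_{t=1}^T\mathbb E\|L_t\|^2\le C^2B^2\quad\Longrightarrow\quad\mathbb E[\operatorname{Reg}_T]\ge\frac{T}{4096\,C}-KB .$$

This holds even if the algorithm knows the rewards and the law of the input.

For $B\ge12m\nu$, Corollary 3 and Theorem 4 locate a threshold at a factor $\Theta(mK^2)$. Below it, known rewards and time-averaged fairness still leave linear regret. Above it, unknown rewards and fairness in every slot allow logarithmic regret.

## VI. Applications

*Wireless and Edge Scheduling:* A mode can describe a transmission rate and power level, or the assignment of a task class to an edge node. Menus then describe fading, jamming or node failures. Theorems 1 and 2 need no statistical model of these events. They compare the learner with any other policy on every sample path where that policy is $B$-fair.

*Task Allocation With Quotas:* Suppose that worker group $k$ accrues an entitlement $\Lambda_{k,t}$ in each slot, and one available group is selected. Give group $k$ two modes with the same feature. One repays a unit of its entitlement, and the other repays nothing. The queues are then the debts owed to the groups. We obtain bounded debt and logarithmic regret against every selection sequence whose debts have norm at most $B$. Both the entitlements and the availability may be adversarial, in contrast to [4], [7].

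*Stochastic Arrivals:* The results also apply to the customary fluid benchmark. Take the parallel-server system with full connectivity and $L_0=0$. Let $F(y)$ be the largest mean reward of an allocation with service vector $y$. This function is piecewise affine on $\{y\ge0:\sum_ky_k\le m\}$, so the next condition holds for almost every $\lambda$ in that set.

*Corollary 5:* Let the arrivals be i.i.d. and bounded, with mean $\lambda$. Suppose that $F$ is defined and affine on $\lambda+[-\epsilon,\epsilon]^K$ for some $\epsilon>0$. Run QLBF-Ledger with $\delta=1/T$ and $B=c\log T$, where $c$ is a large enough constant depending on the instance. Then all queues are $O(\log T)$ with probability at least $1-1/T$, and the expected reward is at least $TF(\lambda)-O(\log^2T)$.

## VII. Proofs of Lemmas and Theorems

### A. Proof of Lemma 1

Among the ledgers for $(\ell,z')$, choose $u'$ to minimize $\|u'-u\|_1$. Let $\mathcal Q$ be the cone of vectors $c$ such that each $c_e$ is zero or has the sign of $u'_e-u_e$. In particular, $c_e=0$ when $u'_e=u_e$.

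Suppose that some nonzero $c\in\mathcal Q$ has $Gc=0$. For small $\epsilon>0$, both $u+\epsilon c$ and $u'-\epsilon c$ lie coordinatewise between $u$ and $u'$, and hence in $[0,M]^{\mathcal E}$. Optimality of $u$ gives $\ell^\top c\le0$. Then $u'-\epsilon c$ is a ledger for $(\ell,z')$ that is closer to $u$, a contradiction.

The polyhedron $\{c\in\mathcal Q:Gc=z'-z\}$ therefore has a trivial recession cone, so it is a polytope. The support of each vertex indexes linearly independent columns. Thus every vertex satisfies $\|c\|_\infty\le\kappa\|z'-z\|$. The vector $u'-u$ is a convex combination of the vertices. ∎

### B. Proof of Lemma 2

We have $z_0=0\in\mathcal Z$. Assume that $z_{t-1}\in\mathcal Z$. Projection onto $\mathcal Z$ is nonexpansive, so

$$\|\hat z_t-z_{t-1}\|\le\|X_{t-1}-z_{t-1}\|=\|L^*_{t-1}\|\le B .$$

Since $\|z_t-z_{t-1}\|\le D$, it follows that

$$\kappa\|z-\hat z_t\|\le M/3\qquad\text{for every }z\text{ on the segment }[z_{t-1},z_t].\tag{8}$$

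Suppose that $z_t\notin\mathcal Z$, and let $z$ be the last point of the segment in $\mathcal Z$. The set $\mathcal Z$ is described by finitely many linear inequalities. One of them is tight at $z$ and violated just beyond it. Its normal $p$ satisfies

$$p^\top z=\max_{y\in\mathcal Z}p^\top y,\qquad p^\top(z_t-z_{t-1})>0 .$$

Let $u$ be the algorithm's ledger. By Lemma 1 and (8), there is $u'\in[0,M]^{\mathcal E}$ with $Gu'=z$ and $\|u-u'\|_\infty\le M/3$. This $u'$ maximizes $p^\top Gu'$ over the box. Hence $p^\top v_e>0$ implies $u'_e=M$, and so $u_e>M/2$.

In other words, $i$ beats $i'$ whenever they belong to the same server and $p^\top\sigma_i>p^\top\sigma_{i'}$. Every survivor therefore maximizes $p^\top\sigma_i$ over its menu. This gives

$$p^\top(z_t-z_{t-1})=p^\top\big(\sigma(A_t^*)-\sigma(A_t)\big)\le0,$$

a contradiction. ∎

### C. Proofs of Theorem 1 and Proposition 1

*Theorem 1.* By Lemma 2, $\|z_t\|_\infty\le M\Gamma$. Let $U_t=L_t-X_t$ be the total cancelled service. If queue $k$ is cancelled in slot $t$, then $\sigma_k(A_t)>X_{k,t-1}+U_{k,t-1}$. Feasibility of $A^*$ gives $L_t^*\ge\Lambda_t$, so

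$$U_{k,t-1}<\sigma_k(A_t)-X_{k,t-1}=\Lambda_{k,t}-X_{k,t}\le-z_{k,t}\le M\Gamma .$$

Each such cancellation raises $U_k$ by an integer between $1$ and $\sigma_{\max}$. Queue $k$ is thus cancelled at most $\lceil M\Gamma\rceil$ times, and $0\le U_{k,t}\le M\Gamma+\sigma_{\max}$. Finally, $L_t-L_t^*=z_t+U_t$. ∎

*Proposition 1.* Write $\mathcal Z(a)=G[0,a]^{\mathcal E}$, and define $z_t$ from the $B^*$-fair schedule. Once $B\ge B^*$ and $z_{t-1}\in\mathcal Z$, the induction in Lemma 2 applies and no further doubling occurs. This covers the case $B_0\ge B^*$.

Every $x$ in the column space of $G$ lies in $\mathcal Z(\kappa\|x\|)$. To see this, expand $x$ in a basis of columns and reverse the trades with negative coefficients. After the test in slot $t$, the point $X_{t-1}$ is within $B$ of $\mathcal Z$. Hence $z_t$ is within $B+B^*+D$ of $\mathcal Z$, and

$$z_t\in\mathcal Z\big(M+\kappa(B+B^*+D)\big).\tag{9}$$

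This remains true when $B$ and $M$ increase, and it is trivial for $t=0$.

Consider a doubling with $B<B^*\le2B+D$. Then $\kappa(B+B^*+D)\le M$, so (9) places the current discrepancy in $\mathcal Z(2M)$. This doubling is therefore the last one. It follows that $B+D\le2(\max\{B_0,B^*\}+D)$ at all times. By (9), every $z_t$ lies in $\mathcal Z(10\kappa(\max\{B_0,B^*\}+D))$, and the proof of Theorem 1 applies. ∎

### D. Proof of Lemma 3

Let $u$ be the algorithm's ledger. By Lemmas 1 and 2 and (8), some ledger $u'$ for $(\ell',z_t)$ satisfies $\|u-u'\|_\infty\le M/3$. Linear programming duality gives $p\in\mathbb R^K$ such that $u'$ maximizes the linear function with coefficients $\ell'_e+p^\top v_e$ over $[0,M]^{\mathcal E}$. Comparing $u'$ with a ledger for $(\ell',z_{t-1})$ yields

$$-p^\top(z_t-z_{t-1})\le\Psi_{\ell'}(z_t)-\Psi_{\ell'}(z_{t-1}).\tag{10}$$

Define the score of mode $i$ as $q_i=r_i+p^\top\sigma_i$. For a trade $e=(i,i')$, we have $q_i-q_{i'}=\rho_e+p^\top v_e$. There are two cases.

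- If $i$ beats $i'$, then $u'_e>0$, so $\ell'_e+p^\top v_e\ge0$. Since $\rho_e\ge\ell'_e$, we get $q_i\ge q_{i'}$.
- If $i$ does not beat $i'$, then $u'_e<M$, so $\ell'_e+p^\top v_e\le0$. Hence $q_i-q_{i'}\le\rho_e-\ell'_e$.

Start from a mode with the highest score in $\mathcal O_{j,t}$, and repeatedly move to a mode of the menu that beats the current one. By acyclicity, this process ends at a survivor. By the first case, that survivor also has the highest score. By the second case, its score exceeds that of the selected mode by at most the $j$th term of $\operatorname{err}_t(\ell')$.

Summing over servers gives $\sum_i(A^*_{i,t}-A_{i,t})q_i\le\operatorname{err}_t(\ell')$. The left side equals $r(A_t^*)-r(A_t)+p^\top(z_t-z_{t-1})$. Adding (10) completes the proof. ∎

### E. Proof of Theorem 2

We work on the event (3), which does not depend on the choice of benchmark. In every epoch $\mu^*\in\mathcal C$, so each trade $e=(i,i')$ satisfies

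$$0\le\rho_e-\ell_e\le\min\{2,\ 2\beta\|\phi_i-\phi_{i'}\|_{\bar W^{-1}}\}.\tag{11}$$

There are at most $H+1$ epochs. Within an epoch, $W_{t-1}\succeq\bar W$ and $\det W_{t-1}\le2\det\bar W$, which together imply $W_{t-1}\preceq2\bar W$. Put $\omega_t=\|\phi(A_t)\|_{W_{t-1}^{-1}}$. Then (5) gives

$$\sum_j\theta_j^2\le8\omega_t^2 .\tag{12}$$

*Proof of (6).* Apply Lemma 3 with $\ell'=\ell$. In each epoch, the potential terms telescope to at most $M\|\ell\|_1\le MN$. By (11), (12) and the Cauchy–Schwarz inequality,

$$\operatorname{err}_t(\ell)\le\min\{2m,\ 4\beta\sqrt{2m}\,\omega_t\}.$$

A slot without cancellation multiplies the determinant by $1+\omega_t^2$. Summing over these slots gives

$$\sum_t\min\{1,\omega_t^2\}\le\sum_t\log_2(1+\omega_t^2)\le H .$$

At most $H$ of them have $\omega_t>1$, and over the others $\sum_t\omega_t\le\sqrt{TH}$. Their errors therefore total at most $2mH+4\beta\sqrt{2mTH}$. A slot with cancellation contributes an error of at most $2m$ and a forfeited reward of at most $m$. Theorem 1 bounds the number of such slots, and (6) follows.

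*Proof of (7).* In the analysis, we replace $\ell$ by an objective that preserves its ledgers and is exact on all well-estimated trades.

By duality, a vector $u$ is a ledger for $(\ell,Gu)$ if and only if some $p$ satisfies

$$\ell_e+p^\top v_e\ge0\ \text{ when }u_e>0,\qquad\ell_e+p^\top v_e\le0\ \text{ when }u_e<M .$$

This condition depends on $u$ only through its *pattern*, which records whether each coordinate is $0$, $M$ or in between. For each pattern, the objectives that satisfy the condition form a polyhedral cone that does not depend on $M$.

Let $\mathcal P(\ell)$ be the intersection of those cones that contain $\ell$. There are finitely many sets $\mathcal P(\ell)$. Moreover, every ledger for $\ell$ is also a ledger for every $\ell'\in\mathcal P(\ell)$.

For each such set $\mathcal P$ and each $\mathcal I\subseteq\mathcal E$, consider the linear program

$$\min\Big\{\max_{e\in\mathcal I}(\rho_e-\ell'_e):\ \ell'\in\mathcal P,\ \ell'\le\rho\Big\},\tag{13}$$

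where an empty maximum is zero. If it is feasible, its value is nonnegative and attained. Let $\Delta$ be the smallest positive value among these finitely many programs, or $1$ if there is none. Fix a minimizer of each program whose value is zero, and let $\bar\ell$ bound the absolute values of their entries. The constants $\Delta$ and $\bar\ell$ depend only on $G$ and $\rho$.

Now take an epoch with estimate $\ell$, and let $\mathcal I=\{e:\rho_e-\ell_e<\Delta\}$. By (11), $\ell$ is feasible in (13) for $(\mathcal P(\ell),\mathcal I)$. The value of that program is less than $\Delta$, so it is zero. Its fixed minimizer $\ell'$ thus agrees with $\rho$ on $\mathcal I$.

Lemma 3 applies with this $\ell'$ throughout the epoch. The potential terms total at most $\bar\ell MN$, and each error is at most $m(1+\bar\ell)$.

If $\operatorname{err}_t(\ell')>0$, some trade between two survivors of a server $j$ lies outside $\mathcal I$. By (11) and (12),

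$$\Delta\le2\beta\theta_j\le4\sqrt2\,\beta\,\omega_t .$$

If the allocation $A_t$ has already been used in $n\ge1$ slots without cancellation, then $\omega_t^2\le1/n$. The algorithm uses at most $J=\prod_j|\mathcal O_j|$ distinct allocations. Hence at most $J(1+32\beta^2/\Delta^2)$ slots without cancellation have a positive error. Including the cancelled slots,

$$\operatorname{Reg}_T\le m(1+\bar\ell)J\Big(1+\frac{32\beta^2}{\Delta^2}\Big)+(H+1)\bar\ell MN+m(2+\bar\ell)K\lceil M\Gamma\rceil .$$

This proves (7). ∎

### F. Proof of Corollary 3

Each column of $G$ is a difference of two unit vectors or a signed unit vector. View the columns as edges on the $K$ queues and one extra vertex for idling. Linearly independent columns form a forest.

If $x=Gc$ and $c$ is supported on a forest, then each $c_e$ is, up to sign, the sum of $x$ over a side of $e$ that omits the extra vertex. Therefore

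$$\|c\|_\infty\le\|x\|_1\le\sqrt{K/\xi}\,\|x\| .$$

Every column has norm at most $\nu\sqrt{2/K}$, which justifies the choice of $D$. Also, $\Gamma=mK$, $\sigma_{\max}=m$ and $\|x\|\le\nu\|x\|_\infty$. The assumptions give $\nu\kappa\le\sqrt2K$ and $D\le B$. By Theorem 1,

$$\|L_t\|\le B+\nu m+6\nu\kappa\,mK(B+D)\le\big(1+\sqrt K+12\sqrt2\,mK^2\big)B\le20mK^2B .\qquad∎$$

### G. Proof of Theorem 4

We create many different prices for moving backlog between two groups of queues. The price then follows a random walk with little drift. A clairvoyant profits from every step of this walk, whereas an online algorithm can profit only from the drift.

Set

$$h=K/2,\qquad n=\lceil126C\rceil,\qquad\epsilon=\frac1{2n},\qquad b=\Big\lfloor\frac B{2\nu}\Big\rfloor-2,\qquad\tau=8bh .$$

Then $n\le127C\le(m-1)h^2$, $b\ge4$, $\tau\le2KB$, and $\nu(2b+4)\le B\le4\nu b$. Every queue starts at $b+3$.

*Rewards.* Let $P=\{1,\dots,h\}$ and $Q=\{h+1,\dots,2h\}$. Number the triples $(j,k,l)$ with $j<m$, $k\in P$ and $l\in Q$ by

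$$x=(j-1)h^2+(k-1)h+(l-h-1).$$

Define

$$\mu^*_{jk}=\tfrac12+\epsilon\big((j-1)h^2+(k-1)h\big),\qquad\mu^*_{jl}=\tfrac12-\epsilon(l-h-1),$$

clipped to $[0,1]$. Triples with $x<n$ are not clipped and satisfy $\mu^*_{jk}-\mu^*_{jl}=\epsilon x$. Server $m$ earns $1/2$ on every queue.

*Random walk.* Put $f_x=\sin(\pi x/n)$. From $x\in\{0,\dots,n-1\}$, the walk moves up by one with probability $f_{x+1}^2/(f_x^2+f_{x+1}^2)$, and otherwise moves down by one. Its stationary probabilities are $(f_x^2+f_{x+1}^2)/n$. If $\gamma(x)$ is the mean step from $x$, then in stationarity

$$\mathbb E\gamma^2=\frac1n\sum_x\frac{(f_{x+1}^2-f_x^2)^2}{f_x^2+f_{x+1}^2}\le\frac2n\sum_x(f_{x+1}-f_x)^2\le\frac{2\pi^2}{n^2}\le\Big(\frac{4.5}n\Big)^2 .\tag{14}$$

*Input.* Let $I=T/\tau$ and draw a stationary path $x_1,\dots,x_{I+1}$. Phase $s\le I$ consists of $4bh$ rounds of two slots each. Let $(j,k,l)$ be the triple numbered $x_s$. In the first slot of a round, server $j$ is connected to $\{k,l\}$ and server $m$ to $P$. In the second, server $m$ is connected to $Q$. There are no other connections.

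For $|\alpha|\le1/(2h)$, consider the following allocations, all of whose shares are nonnegative.

- In the first slot, server $j$ gives $\frac12-h\alpha$ to $k$ and $\frac12+h\alpha$ to $l$. Server $m$ gives $\frac1{2h}-\alpha$ to each queue of $P\setminus\{k\}$ and the rest of its slot to $k$.
- In the second slot, server $m$ gives $\frac1{2h}+\alpha$ to each queue of $Q\setminus\{l\}$ and the rest of its slot to $l$.

The arrivals in each slot equal the service of this allocation at $\alpha=0$. A round with parameter $\alpha$ then raises every queue of $P$ by $\alpha$ and lowers every queue of $Q$ by $\alpha$.

*Benchmark.* Using one value of $\alpha$ per phase, the benchmark ends phase $s$ with every queue of $P$ at $b+3+b(x_{s+1}-x_s)$. The required change is at most $2b$ over $4bh$ rounds, so $|\alpha|\le1/(2h)$ suffices. All queues stay in $[2,2b+4]$, including in the middle of a round. No queue receives more than two units in a slot. The schedule is therefore feasible and $B$-fair.

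*Comparison.* In phase $s$, charge $p_s=\epsilon x_s\le1/2$ for each unit served from $P$. After this charge, all connected queues of a given server have the same nonnegative reward. The benchmark uses each connected server fully, so it maximizes the charged reward in every slot.

Let $Y_t$ and $Y_t^*$ be the total backlogs in $P$ of the algorithm and the benchmark, and put $y_s=Y_{s\tau}-Y^*_{s\tau}$. In phase $s$, the benchmark serves $y_s-y_{s-1}$ more units from $P$ than the algorithm does. Since $y_0=0$,

$$\operatorname{Reg}_T\ge\sum_{s=1}^Ip_s(y_s-y_{s-1})=p_{I+1}y_I-\sum_{s=1}^I(p_{s+1}-p_s)y_s .$$

Substitute $Y^*_{s\tau}=h(b+3)+hb(x_{s+1}-x_s)$, and use $Y_T\ge0$ and $(x_{s+1}-x_s)^2=1$. The boundary terms total at least $-p_{I+1}hb-p_1h(b+3)\ge-2hb$. Hence

$$\operatorname{Reg}_T\ge\epsilon hbI-2hb-\epsilon\sum_{s=1}^I(x_{s+1}-x_s)Y_{s\tau}.\tag{15}$$

By the Markov property, the last sum has expectation $\sum_s\mathbb E[\gamma(x_s)Y_{s\tau}]$. The arrivals to $P$ in a phase total $6bh$, so $Y_{s\tau}\le Y_t+6bh$ for each slot $t$ of phase $s$. Also $Y_t\le\sqrt{h/\xi}\,\|L_t\|$, and $\nu^2/\xi\le4h$ gives $\sqrt{h/\xi}\,B\le8bh$. The fairness assumption and Minkowski's inequality now yield

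$$\Big(\frac1I\sum_s\mathbb EY_{s\tau}^2\Big)^{1/2}\le8bhC+6bh\le14bhC .$$

By (14) and the Cauchy–Schwarz inequality, the sum in (15) has expectation at most $63IbhC/n\le Ibh/2$. Therefore

$$\mathbb E[\operatorname{Reg}_T]\ge\frac{\epsilon hbI}2-2hb=\frac T{32n}-Kb\ge\frac T{4096\,C}-KB .\qquad∎$$

### H. Proof of Corollary 5

Let $\bar\Lambda$ bound the arrivals, and put $a=c'\log T$. By Hoeffding's inequality, the arrivals to queue $k$ in a given interval of $n$ slots differ from $n\lambda_k$ by more than $(\epsilon n+a)/2$ with probability at most $2e^{-2\epsilon a/\bar\Lambda^2}$. For large $c'$, no queue has such an interval, except with probability $1/T$. Assume this event.

Define a benchmark that leaves queue $k$ unserved until its length first reaches $2a$. Since $\lambda_k\ge\epsilon$, this takes at most $\lceil5a/\epsilon\rceil$ slots. Afterwards it serves $\lambda_k+\epsilon$ when the length is at least $2a$, and $\lambda_k-\epsilon$ otherwise. It realizes each service vector by an allocation of maximum reward.

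Apply the interval bound to each run of slots spent on one side of $2a$. After its initial period, each queue stays in $[3a/2-m,\ 5a/2+\bar\Lambda]$. The schedule is thus feasible and $B$-fair when $c'$ and then $c$ are large enough.

After $O(\log T)$ slots, its service vectors lie in the cube on which $F$ is affine. Its total service is $\sum_t\Lambda_t-L_T^*$, so its reward is at least

$$TF(\lambda)+\nabla F(\lambda)^\top\sum_{t=1}^T(\Lambda_t-\lambda)-O(\log T).$$

The middle term has mean zero and is always $O(T)$. Events of total probability at most $2/T$ therefore change the expectation by $O(1)$. Theorem 1 and (7) give the two claims. ∎

## VIII. Conclusion

With finitely many service modes and known service vectors, a learner can match the best $B$-fair schedule in hindsight up to logarithmic regret while keeping its queues $O(B+1)$. This needs only aggregate reward feedback, and it allows adversarial arrivals and availability. For parallel servers under the conditions of Section V, the necessary and sufficient loss in fairness is a factor $\Theta(mK^2)$.

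Several questions remain. We do not know whether $c^*$ can be bounded polynomially in the system size and a natural reward gap, or whether the factor $\sqrt m$ in (6) can be removed at the same fairness level. Unknown service rates and multi-hop networks also lie outside the present results.

## References

[1] X. Wang, H. Xie, and J. C. S. Lui, "Analyzing queueing problems via bandits with linear reward & nonlinear workload fairness," *IEEE Trans. Mobile Comput.*, 2024, doi:10.1109/TMC.2023.3276158.

[2] M. J. Neely, *Stochastic Network Optimization With Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[3] W.-K. Hsu, J. Xu, X. Lin, and M. R. Bell, "Integrated online learning and adaptive control in queueing systems with uncertain payoffs," *Oper. Res.*, vol. 70, 2022.

[4] F. Li, J. Liu, and B. Ji, "Combinatorial sleeping bandits with fairness constraints," *IEEE Trans. Netw. Sci. Eng.*, vol. 7, 2020.

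[5] X. Liu, B. Li, P. Shi, and L. Ying, "An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints," in *Proc. NeurIPS*, 2021.

[6] S. Chadaga and E. Modiano, "Drift plus optimistic penalty: A learning framework for stochastic network optimization with improved regret bounds," 2025, *arXiv:2509.03762*.

[7] V. Patil, G. Ghalme, V. Nair, and Y. Narahari, "Achieving fairness in the stochastic multi-armed bandit problem," *J. Mach. Learn. Res.*, vol. 22, 2021.

[8] R. Kumar and R. Kleinberg, "Non-monotonic resource utilization in the bandits with knapsacks problem," in *Proc. NeurIPS*, 2022.

[9] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[10] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," 2010, *arXiv:1001.0960*.

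[11] Q. Liang and E. Modiano, "Network utility maximization in adversarial environments," 2017, *arXiv:1712.08672*.

[12] M. Andrews and L. Zhang, "Scheduling over nonstationary wireless channels with finite rate sets," *IEEE/ACM Trans. Netw.*, vol. 14, 2006.

[13] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani, "Fluctuation bounds for the Max-Weight policy, with applications to state space collapse," 2018, *arXiv:1810.09180*.

[14] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, "Sensitivity theorems in integer linear programming," *Math. Program.*, vol. 34, 1986.

[15] A. Vera and S. Banerjee, "The Bayesian prophet: A low-regret framework for online decision making," *Manage. Sci.*, vol. 67, 2021.

[16] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics Stochastics Rep.*, vol. 35, 1991.

[17] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. NeurIPS*, 2011.

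[18] A. Saha, "Optimal algorithms for stochastic contextual preference bandits," in *Proc. NeurIPS*, 2021.

[19] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica*, vol. 7, 1987.

[20] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

[21] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge Univ. Press, 2020.
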